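\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\alt}{alt}

\title{A Short Proof of Robust Non-negative Recovery from $2S+1$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zarucha and Jung showed that all non-negative $S$-sparse vectors can be
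recovered robustly and in polynomial time from $2S+1$ real measurements, and
that this number is optimal. Their proof combines Descartes' rule of signs with
a compactness argument and does not specify the constant in the error bound.
A shorter, self-contained proof of the full result is given. It rests on one
explicit polynomial of degree at most $2S$ that has only real zeros and the
same signs as the estimation error. This polynomial gives robust recovery from
$2S+1$ moments in one line, and together with Rolle's theorem it covers every
Vandermonde matrix with positive nodes. In both cases the constant is explicit.
Further, the complex constructions are obtained from one elementary lemma in
place of the cited complex rule of signs.
\end{abstract}

\section{Introduction}

In compressed sensing an $S$-sparse vector $\bx\in\R^N$ is estimated from a
noisy version $\by$ of $\bA\bx$, where $\bA$ should have a small number $M$ of
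rows. A decoder is robust if its error is at most a constant multiple of the
noise. The usual robust decoders with polynomial running time use on the order
of $S\ln(\mathrm{e}N/S)$ rows \cite{FR}. If $\bx$ is non-negative, one may use
the non-negative least residual, which minimizes a norm of $\bA\bz-\by$ over
all $\bz\geq0$. The main result of Zarucha and Jung \cite{ZJ} concerns this
decoder and has four parts.
\begin{enumerate}
\item Exact recovery and robust recovery of all non-negative $S$-sparse vectors
are both equivalent to the signed kernel condition of order $S$
\cite[Theorems~2.2 and~3.2, Proposition~2.8]{ZJ}.
This is Theorem~\ref{thm:equivalence} below.
\item Every Vandermonde matrix with $M\geq2S+1$ distinct positive nodes has
this condition \cite[Theorem~3.4]{ZJ}. This is Theorem~\ref{thm:vandermonde}.
\item With $M\geq2S+1$ real measurements, robust decoding is possible in
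polynomial time \cite[Remark~3.6]{ZJ}. This is Remark~\ref{rem:time}.
\item A suitable real matrix exists exactly if $M\geq\min\{2S+1,N\}$, and a
complex one exactly if $M\geq\min\{S+1,N/2\}$ \cite[Theorems~3.7 and~3.9]{ZJ}.
These are Theorems~\ref{thm:real_dim} and~\ref{thm:complex_dim}.
\end{enumerate}

Much of the noiseless theory is older. The kernel characterization of exact
recovery is stated by Wang, Xu and Tang \cite[Theorem~2]{WXT}, who credit it to
earlier work, and they prove that $2S+1$ rows are necessary
\cite[Proposition~1]{WXT}. Exact recovery from moments is treated by Fuchs
\cite{Fuchs} and by Donoho and Tanner \cite{DT}. Error bounds for Fourier
measurements are due to Donoho, Johnstone, Hoch and Stern
\cite[Theorem~3]{DJHS} and, with explicit constants but more than the minimal
number of measurements, to Morgenshtern and Cand\`es \cite{MC}.
The shortest route to robust recovery that this literature appears to offer has
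three steps. Gale's polynomial $\prod_{j\in T}(t-j)^2$ \cite{Gale} shows that a
kernel vector which is non-negative outside $T$ vanishes outside $T$. A
Vandermonde determinant shows that it also vanishes on $T$. Compactness then
turns exact recovery into robust recovery. This route works for matrices of
moments. The matrices in part~2 have powers along their rows instead of their
columns, and for them \cite{ZJ} cites Descartes' rule of signs.

In this work the three steps are replaced by one inequality. If $T$ is the set
of indices at which a vector $\bv$ is negative, then
\[
q(t)=\prod_{j\in T}\bigl(2(t-j)^2-1\bigr)
\qquad\text{satisfies}\qquad q(n)v_n\geq|v_n|\quad\text{for all }n.
\]
Summing over $n$ bounds $\norm{\bv}_1$ by a linear combination of moments of
$\bv$, and this already is robustness. The idea of lowering a non-negative
certificate until it has the signs of the error is taken from
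\cite[Lemma~1]{MC}. Here each factor of Gale's polynomial is lowered
separately, which keeps all zeros real. For this reason the same inequality
also proves part~2, by means of the differentiation step from Laguerre's proof
of the rule of signs \cite{Laguerre}. No sign variations have to be counted,
and Section~\ref{sec:bounds} reads off an explicit constant. Compactness is
used once, for the arbitrary matrices of part~1, and it is not needed for the
error bounds of the moment and real Vandermonde matrices.

The further trigonometric and complex constructions of \cite{ZJ} rely on
Obreschkoff's extension of the rule of signs \cite{Obreschkoff}. They are not
required for parts 1 to 4, but a short common proof of all of them is included
in Subsection~\ref{sec:complex}. Beyond basic calculus and linear algebra, the
only result used without proof is the polynomial time solvability of linear
programs, which enters part~3 as it does in \cite{ZJ}. The remaining topics of
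\cite{ZJ}, such as stability and the upper bound for the complexity constant,
are not treated.

\section*{Notation}

Throughout, $M,N\geq1$ and $S\geq0$ are integers, $[N]:=\{1,\dots,N\}$, and $\K$
is $\R$ or $\CC$. Two arbitrary norms are fixed, $\norm{\cdot}_L$ on $\R^N$ and
$\norm{\cdot}_R$ on $\K^M$, while $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$
have their usual meaning. The non-negative orthant is $\R^N_+$, and
\[
C:=\{\bx\in\R^N_+:\bx\text{ has at most $S$ non-zero entries}\},\qquad
V:=\{\bv\in\R^N:\bv\text{ has at most $S$ negative entries}\}.
\]
For $\bA\in\K^{M\times N}$ and $\by\in\K^M$, the set of minimizers of
$\norm{\bA\bz-\by}_R$ over $\bz\in\R^N_+$ is written $Q(\by)$.

\section{Equivalent Conditions for Robust Recovery}

The difference of a vector in $\R^N_+$ and a vector in $C$ lies in $V$. Thus
$V$ contains every estimation error, and the two basic notions of \cite{ZJ}
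take the following form.

\begin{Definition}
A matrix $\bA\in\K^{M\times N}$ has the signed kernel condition of order $S$ if
$V\cap\ker(\bA)=\{0\}$. Its robustness constant is
$\tau(\bA):=\inf\{\norm{\bA\bv}_R:\bv\in V,\ \norm{\bv}_L=1\}$.
\end{Definition}

The proof of the next theorem is the standard argument of \cite{ZJ}, arranged
as a single cycle.

\begin{Theorem}[Exact and Robust Recovery]\label{thm:equivalence}
For $\bA\in\K^{M\times N}$ the following are equivalent:
\begin{enumerate}
\item $\bA$ has the signed kernel condition of order $S$.
\item $\tau(\bA)>0$.
\item For some $D>0$ the bound $\norm{\bx^\#-\bx}_L\leq D\norm{\by-\bA\bx}_R$
holds for all $\bx\in C$, $\by\in\K^M$ and $\bx^\#\in Q(\by)$.
\item $Q(\bA\bx)=\{\bx\}$ for all $\bx\in C$.
\end{enumerate}
In that case $D=2/\tau(\bA)$ is admissible, and no $D<1/\tau(\bA)$ is.
\end{Theorem}

\begin{proof}
$(1)\Rightarrow(2)$: The cone $V$ is a finite union of closed orthants. Hence
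$\tau(\bA)$ is the minimum of a positive continuous function on a compact set.

$(2)\Rightarrow(3)$: Since $\bx^\#-\bx\in V$ and $\bx^\#$ is a minimizer,
\[
\tau(\bA)\norm{\bx^\#-\bx}_L
\leq\norm{\bA\bx^\#-\by}_R+\norm{\by-\bA\bx}_R
\leq2\norm{\by-\bA\bx}_R.
\]

$(3)\Rightarrow(4)$: Clearly $\bx\in Q(\bA\bx)$, and (3) with $\by=\bA\bx$
excludes other minimizers.

$(4)\Rightarrow(1)$: Split $\bv\in V$ into its positive and negative parts,
$\bv=\bv^+-\bv^-$. Then $\bv^-\in C$ and $\bv^+\in Q(\bA\bv^+)$. If $\bA\bv=0$,
this gives $\bv^+\in Q(\bA\bv^-)=\{\bv^-\}$, so $\bv=0$.

Finally, (3) with $\bx=\bv^-$, $\by=\bA\bv^+$ and $\bx^\#=\bv^+$ reads
$\norm{\bv}_L\leq D\norm{\bA\bv}_R$. Hence $D\geq1/\tau(\bA)$.
\end{proof}

Under these conditions $Q(\by)$ is never empty, because
$\norm{\bA\bz}_R\geq\tau(\bA)\norm{\bz}_L$ on $\R^N_+\subset V$ makes the
residual coercive.

\section{Matrices with the Signed Kernel Condition}

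The proof of the main result rests on the following observation.

\begin{Lemma}[Sign Polynomial]\label{lem:q}
Let $\bv\in V$ and $q(t):=\prod_{j:\,v_j<0}\bigl(2(t-j)^2-1\bigr)$. Then $q$ has
degree at most $2S$, all its zeros are real, and
\begin{equation}\label{eq:sign}
q(n)v_n\geq|v_n|\qquad\text{for all }n\in[N].
\end{equation}
\end{Lemma}

\begin{proof}
The factor with index $j$ has the zeros $j\pm1/\sqrt2$. It equals $-1$ at $t=j$
and is at least $1$ at all other integers. So $q(n)\leq-1$ if $v_n<0$, and
$q(n)\geq1$ otherwise.
\end{proof}

\subsection{Real Case}

In this subsection $\K=\R$. Robust recovery from $2S+1$ measurements follows
from \eqref{eq:sign} by summation.

\begin{Theorem}[Moment Matrices]\label{thm:moment}
Let $M\geq2S+1$ and $\bA_{m,n}=(n/N)^{m-1}$. Then
$\norm{\bv}_1\leq(8N^2)^S\norm{\bA\bv}_\infty$ for all $\bv\in V$.
In particular, $\bA$ has the signed kernel condition of order $S$.
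\end{Theorem}

\begin{proof}
Expand the polynomial of Lemma~\ref{lem:q} as
$q(t)=\sum_{m=1}^Mc_m(t/N)^{m-1}$. Then
\[
\norm{\bv}_1\leq\sum_{n=1}^Nq(n)v_n=\sum_{m=1}^Mc_m(\bA\bv)_m .
\]
As a polynomial in $t/N$, the factor with index $j$ has coefficients whose
absolute values sum to $2(N+j)^2-1\leq8N^2$. Hence $\sum_m|c_m|\leq(8N^2)^S$.
\end{proof}

For the matrices of \cite{ZJ} the inequalities \eqref{eq:sign} are summed with
weights $\xi^n$, where $\xi$ is supplied by Rolle's theorem.

\begin{Theorem}[Real Vandermonde Matrices]\label{thm:vandermonde}
Let $a_1,\dots,a_M>0$ be distinct and $\bA_{m,n}=a_m^{n-1}$. Then $\bA$ has the
signed kernel condition of order $S$ whenever $M\geq2S+1$, that is, up to the
order $\lceil M/2\rceil-1$.
\end{Theorem}

\begin{proof}
Let $\bv\in V$, let $q$ be as in Lemma~\ref{lem:q}, and let $\bu\in\ker(\bA)$.
The function $a\mapsto\sum_nu_na^n$ vanishes at $M\geq2S+1$ points of
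$J:=[\min_ma_m,\max_ma_m]$. For real $c$, the operation
\[
f(a)\longmapsto a^{c+1}\bigl(a^{-c}f(a)\bigr)'
\]
multiplies the coefficient of $a^n$ by $n-c$. By Rolle's theorem it turns a
function vanishing at $k$ points of $J$ into one vanishing at $k-1$ points of
$J$. Applying it once for each of the at most $2S$ linear factors $t-c$ of $q$
gives
\begin{equation}\label{eq:rolle}
\sum_{n=1}^Nq(n)u_n\xi^n=0\qquad\text{for some }\xi\in J.
\end{equation}
If $\bA\bv=0$, take $\bu=\bv$. Then \eqref{eq:sign} gives
$\sum_n|v_n|\xi^n\leq0$, so $\bv=0$.
\end{proof}

\begin{Remark}[Polynomial Time]\label{rem:time}
Let $M\geq2S+1$ and let $\bA$ be the matrix of Theorem~\ref{thm:moment}. From
$\by\in\mathbb{Q}^M$ one can compute, in time polynomial in $M$, $N$ and the bit
length of $\by$, a vector $\bx^\#$ with
\[
\norm{\bx^\#-\bx}_1\leq2(8N^2)^S\norm{\by-\bA\bx}_\infty
\qquad\text{for all }\bx\in C.
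\]
\end{Remark}

\begin{proof}
Take $\norm{\cdot}_L=\norm{\cdot}_1$ and $\norm{\cdot}_R=\norm{\cdot}_\infty$.
By Theorem~\ref{thm:moment} and the step $(2)\Rightarrow(3)$ of
Theorem~\ref{thm:equivalence}, every $\bx^\#\in Q(\by)$ obeys the bound. Such a
vector is found by minimizing $s$ subject to $\bz\geq0$ and
$-s\leq(\bA\bz-\by)_m\leq s$ for $m\in[M]$. The entries of $\bA$ are rational
and have $\mathcal{O}(M\log(2N))$ bits. By Khachiyan's theorem
\cite{Khachiyan}, an optimal solution of a feasible, bounded, rational linear
program can be computed in time polynomial in its bit length.
\end{proof}

The same linear program decodes for any matrix of
Theorem~\ref{thm:vandermonde} with rational nodes. The lower bound in the next
theorem is a shortened form of \cite[Proposition~1]{WXT}.

\begin{Theorem}[Minimal Number of Real Measurements]\label{thm:real_dim}
A matrix $\bA\in\R^{M\times N}$ with the equivalent properties of
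Theorem~\ref{thm:equivalence} exists if and only if $M\geq\min\{2S+1,N\}$.
\end{Theorem}

\begin{proof}
If $M\geq2S+1$, use Theorem~\ref{thm:moment}. If $M\geq N$, use any injective
matrix. In the remaining case $M+1\leq\min\{2S+1,N\}$. The first $M+1$ columns
of any $\bA$ are linearly dependent, so some $\bv\in\ker(\bA)\setminus\{0\}$ has
at most $2S+1$ non-zero entries. One of $\bv$ and $-\bv$ lies in $V$.
\end{proof}

In \cite{ZJ} this is phrased as positivity of the supremum of $\tau$ over
normalized matrices. That is the same statement, since
$\tau(\lambda\bA)=\lambda\tau(\bA)$ for $\lambda>0$.

\subsection{Complex Case}\label{sec:complex}

In this subsection $\K=\CC$. As in \cite{ZJ}, the number of measurements is
determined by the real case.

\begin{Theorem}[Minimal Number of Complex Measurements]\label{thm:complex_dim}
A matrix $\bA\in\CC^{M\times N}$ with the equivalent properties of
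Theorem~\ref{thm:equivalence} exists if and only if $M\geq\min\{S+1,N/2\}$.
\end{Theorem}

\begin{proof}
Stacking real and imaginary parts is a bijection
$\CC^{M\times N}\to\R^{2M\times N}$ that preserves the set of real kernel
vectors. By Theorem~\ref{thm:real_dim} the condition is $2M\geq\min\{2S+1,N\}$,
which for an integer $M$ is the stated one.
\end{proof}

This completes the proof of the main result. The rest of this subsection treats
the further constructions of \cite{ZJ}, whose nodes are not real.

Let $h=\sum_nh_nx^n$ be a non-zero real polynomial, with $h_n=0$ for $n<0$ and
for $n>\deg h$. Let $\alt(h)$ be the greatest length of a subsequence of non-zero
coefficients with alternating signs. A \emph{run} of $h$ is a maximal interval
of indices on which the coefficients are non-zero and have one sign. A run
contains at most one index of an alternating subsequence, so its length $\ell$
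obeys
\begin{equation}\label{eq:run}
\ell\leq\deg h+2-\alt(h).
\end{equation}
Adjoining real factors one at a time is the classical approach to rules of
signs. The first part of the next lemma goes back to Segner and Gauss, and
lemmas like the second part to Obreschkoff \cite{Obreschkoff}. The proof below
is a discrete Sturm comparison with a sine.

\begin{Lemma}\label{lem:factor}
Let $h$ be a non-zero real polynomial and $\rho>0$.
\begin{enumerate}
\item If $g=(x-\rho)h$, then $\alt(g)\geq\alt(h)+1$.
\item If $g=(x-\rho\mathrm{e}^{i\varphi})(x-\rho\mathrm{e}^{-i\varphi})h$, and
$0<\varphi<\pi/(\ell+1)$ for the length $\ell$ of every run of $h$, then
$\alt(g)\geq\alt(h)+2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Substituting $\rho x$ for $x$ changes no signs, so let $\rho=1$. Choose
$r=\alt(h)$ runs $I_1<\dots<I_r$ with alternating signs. As $r$ is maximal, the
lowest non-zero coefficient of $h$ has the sign of $I_1$ and the leading one has
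the sign of $I_r$.

(1): Here $g_n=h_{n-1}-h_n$. At the first index of each $I_k$ this has the sign
opposite to $I_k$. The leading coefficient of $g$ equals that of $h$ and extends
these $r$ alternating terms by one.

(2): Here $g_{n+1}=h_{n-1}-2\cos(\varphi)h_n+h_{n+1}$. Let
$I_k=\{s+1,\dots,s+\ell\}$ be, say, positive. From
$\sin((j-1)\varphi)+\sin((j+1)\varphi)=2\cos(\varphi)\sin(j\varphi)$ one gets
\[
\sum_{j=1}^{\ell}\sin(j\varphi)\,g_{s+j+1}
=\sin(\varphi)\,h_s+\sin(\ell\varphi)\,h_{s+\ell+1}
-\sin\bigl((\ell+1)\varphi\bigr)\,h_{s+\ell}.
\]
All sines in this display are positive and $h_s,h_{s+\ell+1}\leq0<h_{s+\ell}$,
so the sum is negative. Thus each shifted interval $I_k+1$ contains an index at
which $g$ has the sign opposite to $I_k$. The lowest non-zero and the leading
coefficient of $g$ equal those of $h$. They lie before $I_1+1$ and after $I_r+1$
respectively, and extend these $r$ alternating terms at both ends.
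\end{proof}

\begin{Theorem}[Complex Vandermonde Matrices]\label{thm:complex}
Let $Z\subset\CC\setminus\{0\}$ be closed under conjugation and have $P\geq1$
elements. If $P<N$, assume $|\arg z|<\pi/(N+1-P)$ for all $z\in Z$. Suppose that
for each $z\in Z$ some row of $\bA\in\CC^{M\times N}$ is a non-zero multiple of
$(z^{n-1})_{n\in[N]}$ or of its conjugate. Then $\bA$ has the signed kernel
condition of order $\lceil P/2\rceil-1$.
\end{Theorem}

\begin{proof}
Let $\bv\neq0$ be a real kernel vector. The polynomial $p=\sum_nv_nx^{n-1}$
vanishes on $Z$. Hence $P<N$, the real elements of $Z$ are positive, and
$p/\prod_{z\in Z}(x-z)$ is a non-zero real polynomial of degree at most $N-1-P$.
Restore the factors, one real zero or one conjugate pair at a time. After $k$
zeros the current polynomial $h$ has $\deg h\leq N-1-P+k$, and the claim is that
$\alt(h)\geq k+1$. This is clear for $k=0$. If it holds at some stage, then all
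runs of $h$ have length at most $N-P$ by \eqref{eq:run}, so
Lemma~\ref{lem:factor} gives it at the next stage. In the end
$\alt(p)\geq P+1$, so $\bv$ has at least $\lceil P/2\rceil$ negative entries.
\end{proof}

Table~\ref{tab:constructions} lists how the constructions of \cite{ZJ} arise
from Theorem~\ref{thm:complex}. In the first line, each cosine row and its sine
row are merged into one complex row. In the other lines $z_1,\dots,z_M$ are the
nodes of the underlying Vandermonde matrix. In every line the hypotheses made in
\cite{ZJ} guarantee that $Z$ has $P$ elements and obeys the bound on the
arguments, and the order obtained there is $\lceil P/2\rceil-1$.

\begin{table}[ht]
\centering
\caption{Constructions Covered by Theorem~\ref{thm:complex}}
\label{tab:constructions}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|}
\hline
Construction in \cite{ZJ} & Elements of $Z$ & $P$\\\hline
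Trigonometric (Theorem 3.5) & $1$ and $\mathrm{e}^{\pm it_s}$ & $2S+1$\\\hline
Complex Vandermonde (Theorem 3.10) & $z_m$ and $\overline{z_m}$ & $2M$\\\hline
Hermitian products (Proposition 3.11) & $z_m\overline{z_{m'}}$ & $M^2$\\\hline
The same with $|z_m|=1$ (Proposition 3.12) & $z_m\overline{z_{m'}}$
 & $M^2-M+1$\\\hline
Outer products (Corollary 3.13) & $z_{m_1}\cdots z_{m_K}$ and conjugates
 & $2\binom{M-1+K}{K}$\\\hline
\end{tabular}
\end{table}

\section{Bounds for the Robustness Constant}\label{sec:bounds}

The proof of Theorem~\ref{thm:vandermonde} also yields robustness directly,
without compactness and with an explicit constant. It suffices to choose a
different kernel vector in \eqref{eq:rolle}.

\begin{Theorem}
Let $M=2S+1\leq N$, let $\bA$ be as in Theorem~\ref{thm:vandermonde} with
smallest node $\alpha$ and largest node $\beta$, and let $\bB$ consist of the
first $M$ columns of $\bA$. Then
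\[
\norm{\bv}_1\leq(2N^2)^S\max\{\alpha^{1-N},\beta^{2S}\}\norm{\bB^{-1}\bA\bv}_1
\qquad\text{for all }\bv\in V.
\]
\end{Theorem}

\begin{proof}
The matrix $\bB$ is invertible, since a non-zero polynomial of degree less than
$M$ has fewer than $M$ zeros. Let $\bw\in\R^N$ be $\bB^{-1}\bA\bv$ padded with
zeros, so that $\bu:=\bv-\bw\in\ker(\bA)$. By \eqref{eq:sign},
\eqref{eq:rolle} and $|q(n)|\leq(2N^2)^S$, some $\xi\in[\alpha,\beta]$ satisfies
\[
\sum_{n=1}^N|v_n|\xi^{n-1}
\leq\sum_{n=1}^Nq(n)v_n\xi^{n-1}
=\sum_{n=1}^Mq(n)w_n\xi^{n-1}
\leq(2N^2)^S\sum_{n=1}^M|w_n|\xi^{n-1}.
\]
If $\xi\geq1$, the weights on the left are at least $1$ and those on the right
at most $\beta^{2S}$. If $\xi<1$, the weights on the left are at least
$\alpha^{N-1}$ and those on the right at most $1$.
\end{proof}

For the moment matrices the one-line argument already gives the correct power
of $N$.

\begin{Remark}
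Let $M=2S+1\leq N$, $\norm{\cdot}_L=\norm{\cdot}_1$ and
$\norm{\cdot}_R=\norm{\cdot}_\infty$. The matrix of Theorem~\ref{thm:moment}
obeys
\[
(8N^2)^{-S}\leq\tau(\bA)\leq(2S)!\,(4N^2)^{-S}.
\]
\end{Remark}

\begin{proof}
The lower bound is Theorem~\ref{thm:moment}. For the upper bound let
$v_n:=(-1)^{n-1}\binom{2S}{n-1}$, so that $\bv\in V$ and $\norm{\bv}_1=4^S$.
Pairing a row with $\bv$ takes its finite difference of order $2S$. Hence
$\bA\bv=(0,\dots,0,(2S)!\,N^{-2S})$.
\end{proof}

\end{document}
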